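\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\ve}{\bm e}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}

\title{Online Learning in Few Steps:\\ The Optimal Time~/~Batch Size Tradeoff for Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many sequential steps $T$ are needed to weakly recover a noisy Gaussian multi-index target in dimension $d$ from fresh batches of size $n_b$. The architecture, the loss and the optimizer are arbitrary, provided that the optimizer state and the summed gradient fit in $d^{1+o(1)}$ bits. We prove an unconditional lower bound on $T$, given by a scalar recursion built from the partial traces of the Hermite tensors of the target. The bound is attained at every batch size, up to a factor $d^{o(1)}$ in $n_b$, for all single-index targets and for a large class of multi-index targets. For a single-index target of odd generative exponent $k\ge3$, the least batch size that allows $T$ steps is $d^{\mu_T+o(1)}$ with $\mu_T=\frac k2+\frac{k-2}{2((k-1)^T-1)}$. For even $k$ the excess over $k/2$ decays only as $1/T$. At a nearly sample-optimal batch size, the optimal time is therefore of order $\log\log d$ for odd $k$ and $\log d/\log\log d$ for even $k$. For multi-index targets the leap exponent does not determine the tradeoff: Gaussian parities of order $k$ have $\mu_T=k-1+\frac{k-2}{(k-1)^T-1}$, and sample exponents such as $7/3$ occur.
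\end{abstract}

\section{Introduction}

Gradients on different samples can be computed in parallel, while successive optimization steps cannot. It is therefore natural to ask how far large batches can reduce the number of steps. Targets that depend on a few directions of a Gaussian input are the standard setting in which to ask this about feature learning.

For a single-index target of information exponent $\ell\ge3$, online stochastic gradient descent (SGD) takes about $d^{\ell-1}$ steps \cite{bgj}. Arnaboldi, Dandi, Krzakala, Loureiro, Pesce and Stephan \cite{source} extended this to a phase diagram in the plane of batch size and time. With the square loss they obtain $T\approx d^{\ell-1}/n_b$ up to $n_b\approx d^{\ell/2}$. With the correlation loss the line continues to $n_b\approx d^{\ell-1}$, where $T$ is polylogarithmic. One step suffices at $n_b\approx d^\ell$ \cite{giant}. The theorems of \cite{source} are upper bounds for a single neuron, and its authors expect the same diagram for multi-index targets, with the leap exponent \cite{leap} in place of $\ell$.

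Changing the loss already moves a boundary of this diagram, and smoothing or label transformations move it further \cite{smooth,gen}. This leaves open which boundaries belong to the learning problem itself. We determine the diagram of the best possible method with nearly linear memory. The lower bound concerns actual minibatch sums. It uses no added gradient noise, no statistical query oracle and no complexity conjecture.

\section{Setting, contributions, and related works}

\paragraph{Data model ---} Fix $r\ge1$. The target $\Theta\in\R^{r\times d}$ is uniformly distributed among matrices with orthonormal rows. A sample consists of $x\sim\mathcal N(0,\Id_d)$ and a real label $y$ whose conditional law depends only on $\xi=\Theta x$. The law of $(\xi,y)$, called the \emph{label model}, is known and does not depend on $d$. Single-index targets have $r=1$.

\paragraph{Hardness of the learning task ---} Define the Hermite tensors by $e^{\langle t,\xi\rangle-|t|^2/2}=\sum_i\langle\He_i(\xi),t^{\otimes i}\rangle/i!$, and put $\zeta_i(y)=\E[\He_i(\xi)\mid y]$. The \emph{generative exponent} \cite{gen,genleap} is the least $k\ge1$ such that $\zeta_k$ is not almost surely zero. We assume that it is finite. For binary labels it equals the information exponent, or the first leap when $r>1$. We need a finer invariant. Let $\Tr$ contract two indices of a symmetric tensor.

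\begin{definition}[Rate function and optimal time]
Let $\cS$ be the set of pairs $(j,q)$, with $j\ge1$ and $q\ge0$, such that $\Tr^q\zeta_{j+2q}$ is not almost surely zero. Put
\begin{equation}\label{eq:Phi}
\Phi(v)=\max_{(j,q)\in\cS}d^{-q}v^{j-1},\qquad v\in[1/d,1].
\end{equation}
For real $n>0$, let $\tau(n)$ be the first $t$ with $v_t\ge1$ in the recursion
\begin{equation}\label{eq:rec}
v_0=\frac1d,\qquad v_{t+1}=v_t+\frac nd\,\Phi(v_t).
\end{equation}
\end{definition}

The variable $v_t$ plays the role of a squared overlap with the target. We have $(k,0)\in\cS$ and $d^{-q}v^{j-1}\le v^{j+q-1}$, so only pairs with $j+q\le k$ matter. Hence $\Phi$ is nondecreasing and
\begin{equation}\label{eq:Phifacts}
\Phi(v)\ge v^{k-1},\qquad \Phi(\lambda v)\le\lambda^{k-1}\Phi(v)\ \ (\lambda\ge1),\qquad \Phi(v)\le v\ \text{ if }k\ge2 .
\end{equation}

\paragraph{Training algorithms ---} We allow any method that aggregates per-sample statistics over a fresh batch.

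\begin{definition}[Batch method]
A batch method with $s$ bits has states $M_t\in\{0,1\}^s$ and an associative operation $\oplus$ on a set of size at most $2^s$. At step $t$ it receives $n_b$ fresh samples and computes
\begin{equation}
G_t=\bigoplus_{\nu=1}^{n_b}g_t(M_{t-1};x^\nu,y^\nu),\qquad M_t=F_t(M_{t-1},G_t).
\end{equation}
After $T$ steps it outputs a unit vector $\hat w(M_T)\in\R^d$. The maps $g_t,F_t,\hat w$ are arbitrary measurable maps. They and $M_0$ may depend on an independent random seed.
\end{definition}

Consider any network with $P$ parameters and any per-sample loss. If parameters and per-sample gradients are $B$-bit fixed-point numbers and the gradients are summed exactly, then SGD, momentum and Adam are batch methods with $s=O(P(B+\log n_b))$, for every learning rate schedule. Some restriction on $s$ is necessary, since gradient sums can be used to extract individual samples \cite{akmss}, which could then be stored and processed by exhaustive search.

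\paragraph{High-dimensional regime ---} We let $d\to\infty$ and write
\[
\Lambda=s/d+\log d .
\]
Our bounds are sharp up to powers of $\Lambda$. The main case is $\Lambda=d^{o(1)}$, which includes networks of bounded or polylogarithmic width and depth. Constants $c,C>0$ depend only on the label model.

\paragraph{Weak recovery of the target ---} Let $T^\star(n_b)$ be the least $T$ for which some batch method with $s$ bits achieves $|\Theta\hat w|\ge1/2$ with probability at least $1/2$. Neither constant matters.

The \textbf{main contributions} of this paper are as follows.
\begin{itemize}
\item We prove $T^\star(n_b)\ge\tau(\Lambda^Cn_b)$ for every multi-index target with regular label noise.
\item We prove $T^\star(n_b)\le\tau(n_b/\Lambda^C)$ for \emph{balanced} targets. These include all single-index targets, all targets with $k\le2$, and parities.
\item We obtain the exact batch size exponent for each fixed number of steps, and the optimal time at the critical batch size. Odd and even generative exponents are exponentially separated.
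\item We show that the correlation loss diagram of \cite{source} is the optimal one for parities, while single-index targets with the same exponent $k\ge3$ have a polynomially better one.
\end{itemize}

\paragraph{Other related works ---} The sample size $d^{k/2}$ is achieved by smoothing \cite{smooth}, by partial traces \cite{gen} and by suitably trained networks \cite{chen}. For multi-index targets it is achieved by spectral methods with no constraint on memory \cite{genleap}. Joshi et al.\ \cite{joshi} and Latourelle-Vigeant and Misiakiewicz \cite{lvm} showed that spherical harmonics, and hence partial traces, govern statistical query and low-degree bounds. Those bounds do not apply to exact minibatch gradients \cite{akmss,bs}. Our algorithm combines partial traces with power iteration, as in \cite{hsss,homotopy,gen}. The main new result is the lower bound.

Barzilai and Shamir \cite{bs} prove lower bounds for vanilla SGD with batch size one, under conditions on the step size and the gradient noise. Dudeja and Hsu \cite{dh} prove memory lower bounds for tensor PCA, and for non-Gaussian component analysis at polynomially small signal strength. Building on \cite{raz,grt}, Pensia et al.\ \cite{pensia} treat a family of such instances at constant signal strength. Their bound covers all subquadratic memory sizes, and gives about $d^{k/4}$ samples at nearly linear memory. These one-pass bounds concern the total number of samples, so they say nothing about $T$ once a single batch exceeds that number. Lower bounds on adaptivity are known for matrix--vector queries \cite{ser} and for linear measurements with Gaussian noise \cite{kw}. They have the same outer form as our argument, a recursion for the information gained per round, but they rely on the linear structure of the oracle.

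Our proof borrows several ideas. The use of hypercontractivity on both sides of a spherical kernel is due to Klartag and Regev \cite{kr}. Charging a sample for what a later state remembers of it is in the spirit of \cite{bgw}. Lemma~\ref{lem:cells} is a continuous analogue of the density-restoring partition of \cite{gpw}, and Lemma~\ref{lem:blind} follows the composition rule of approximate differential privacy \cite{dr}.

\section{Time / Complexity tradeoffs}

\subsection{Weak recovery with arbitrary batch methods}

\begin{assumption}[Regular label noise]\label{ass:noise}
The law of $\xi$ given $y$ has a positive, locally Lipschitz density $L(\cdot,y)$ with respect to $\mathcal N(0,\Id_r)$. For some $C_0$,
\[
\log L(\xi,y)\le C_0(1+|y|)^{C_0},\qquad |\nabla_\xi\log L(\xi,y)|\le C_0(1+|\xi|+|y|)^{C_0},\qquad \E\exp(|y|^{1/C_0})<\infty .
\]
\end{assumption}

This holds for $y=h^\star(\xi)+\mathcal N(0,\Delta)$ whenever $\Delta>0$ and $h^\star$ is locally Lipschitz with a gradient of polynomial growth. It also holds for logistic labels with such an $h^\star$.

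\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{ass:noise}, there are $c,C>0$ such that the following holds for large $d$ whenever $\Lambda^C\le d$. Every batch method with $s$ bits, batch size $n_b$ and $T<\tau(\Lambda^Cn_b)$ steps satisfies
\[
\Prob\big(|\Theta\hat w|\ge1/\Lambda\big)\le e^{-c\log^2d}.
\]
\end{theorem}

By a union bound, the conclusion holds simultaneously for all normalized neurons of a network at all times up to $T$.

\subsection{A matching training protocol}

For $(j,q)\in\cS$, let $E_{j,q}$ be the smallest subspace $E\subset\R^r$ such that $\Tr^q\zeta_{j+2q}(y)\in E^{\otimes j}$ almost surely.

\begin{assumption}[Balanced target]\label{ass:bal}
There is a subspace $E$ such that, for all $d$ and $v$, the maximum in \eqref{eq:Phi} is attained by a pair with $E_{j,q}=E$.
\end{assumption}

This is automatic if $r=1$. It is also automatic if one pair always attains the maximum, as happens when $k\le2$. It holds if the label model is invariant under a group of orthogonal maps acting irreducibly on $\R^r$, since then every $E_{j,q}$ equals $\R^r$.

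\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass:bal}, there is $C$ such that the following holds for large $d$ and all $n_b\le d^{k+1}$. Some batch method with at most $Cd\log d$ bits and at most $\tau(n_b/\log^Cd)$ steps achieves $|\Theta\hat w|\ge1-1/\log d$ with probability at least $1-C/\log d$.
\end{theorem}

One step is already enough at $n_b=d^{k+1}$. Under both assumptions, and for $s\ge Cd\log d$ with $\Lambda^C\le d$, we conclude that
\begin{equation}\label{eq:main}
\tau(\Lambda^Cn_b)\ \le\ T^\star(n_b)\ \le\ \tau(n_b/\Lambda^C).
\end{equation}

\subsection{Outline of the proof of Theorem~\ref{thm:lower}}

Suppose that the learner has about $I$ nats of information on $\Theta$, which allows a squared overlap $I/d$. We show that any streaming program needs about $I/\Phi(I/d)$ further samples to double this amount. By associativity, a batch can be cut into streams of that length. These streams do not see one another, so their information adds up instead of compounding. This gives \eqref{eq:rec}.

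To analyze a stream, we fix its final state and follow the probability of reaching that state if all remaining samples were uninformative. A power $1-\eta$ of this probability is nearly a supermartingale under the true law. The difficulty comes from samples about which the final state remembers many bits. Such a sample is harmless unless it is remembered along a direction that is newly aligned with $\Theta$. A fraction of this alignment can be described with far fewer than $d$ bits, and for outputs that short the supermartingale argument closes directly. We therefore apply the argument twice, and finish by induction on the logarithm of the stream length. The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.

\section{Exact description of the phase diagram}

Write $n_b=d^\mu$, and define
\begin{equation}
\varphi(\theta)=\min_{(j,q)\in\cS}\{q+(j-1)\theta\},\qquad \mu_\infty=1+\max_{0\le\theta\le1}\{\varphi(\theta)-\theta\}.
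\end{equation}
For $\mu>\mu_\infty$, iterate $\theta_{t+1}=\varphi(\theta_t)+1-\mu$ from $\theta_0=1$. Let $\mu_T$ be the infimum of the $\mu>\mu_\infty$ for which $\theta_t\le0$ for some $t\le T$.

\begin{proposition}\label{prop:diagram}
Suppose that Assumptions~\ref{ass:noise} and~\ref{ass:bal} hold, that $Cd\log d\le s\le d^{1+o(1)}$, and that $0\le\mu\le k+1$.
\begin{enumerate}
\item If $\mu\le\mu_\infty$, then $T^\star=d^{\mu_\infty-\mu+o(1)}$.
\item For fixed $T\ge1$ and large $d$, we have $T^\star\le T$ if $\mu>\mu_T$ and $T^\star>T$ if $\mu<\mu_T$.
\item The values in Table~\ref{tab} hold.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\toprule
Target & $\mu_\infty$ & $\mu_T$ & Critical time\\
\midrule
Any, $k=1$ & $1$ & $1$ & $1$\\
Any, $k=2$ & $1$ & $1+1/T$ & $\asymp\log d/\log\log d$\\
Single-index, odd $k\ge3$ & $k/2$ & $\frac k2+\frac1{2S_T}$ & $\sim\log\log d/\log(k-1)$\\
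Single-index, even $k\ge4$ & $k/2$ & $\frac k2+\min\limits_{0\le i\le T}\frac{1+(k-1)^i}{2[(T-i)(k-1)^i+S_i]}$ & $\asymp\log d/\log\log d$\\
Parity of order $k\ge3$ & $k-1$ & $k-1+\frac1{S_T}$ & $\sim\log\log d/\log(k-1)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Optimal tradeoffs over all batch methods.} Here $S_i=\sum_{0\le t<i}(k-1)^t$. The critical time is $T^\star$ at $n_b=d^{\mu_\infty}\log^{C'}d$, for any sufficiently large constant $C'$ and polylogarithmic $\Lambda$. The parity has $r=k$, $y=\pm1$ and $\E[y\mid\xi]=\tanh(\xi_1\cdots\xi_k)$.}
\label{tab}
\end{table}

The proof is in Appendix~\ref{app:rec}. The diagram has the following features.

\textbf{Linear speedup region ---} Up to $n_b=d^{\mu_\infty}$, time and batch size can be exchanged at a fixed total of $d^{\mu_\infty+o(1)}$ samples. Thus $\mu_\infty$ is both the sample exponent and the critical batch size exponent.

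\textbf{Few-step region ---} For single-index targets with $k=3$, the exponents for one, two and three steps are $2$, $5/3$ and $11/7$. For $k=4$ they are $3$, $5/2$ and $16/7$. For odd $k$, a single step reaches the squared overlap $d^{-1/2}$ above which growth is superlinear. For even $k$, this level can only be approached geometrically. Noisy phase retrieval, which has $k=2$, needs batches of size $d^{1+1/T+o(1)}$.

\textbf{Multi-index targets ---} For parities, no batch method improves on the line $T=d^{k-1}/n_b$ or on the one-step point $n_b=d^k$, and the values $\mu_T$ fill the interval between $d^{k-1}$ and $d^k$. Tensors of different orders can also cooperate. Appendix~\ref{app:rec} gives a target with $r=2$, $k=4$ and $\Phi(v)=\max(v^3,d^{-2})$, whose sample exponent is $7/3$.

\section{Conclusions}

For balanced targets, the recursion \eqref{eq:rec} describes the best tradeoff between time and batch size available to one-pass methods with nearly linear memory. The result is asymptotic, and the powers of $\Lambda$ in our proof are large. Three cases remain outside it. For unbalanced targets Theorem~\ref{thm:lower} holds, but we do not claim that it is sharp, since different directions can be learned at different speeds. For polynomial width the two sides of \eqref{eq:main} no longer match. Finally, noiseless labels and reused batches are not covered.

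\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Preliminaries}

\paragraph{Notations} We fix the random seed. It suffices to prove the theorem with $\Lambda$ replaced by a fixed power of itself. We may therefore assume that $2^{2s}\le e^{\Lambda d}$ and that $\Lambda$ exceeds a large fixed power of $\log d$. We take $d$ large, so $\Lambda$ also exceeds any constant. The uniform laws on the sphere $\mathbb S^{d-1}$ and on the set of targets are both written $\sigma$, and densities on these spaces are relative to $\sigma$. We write $\|\cdot\|$ for the operator norm and $Pf$ for $\int f\,dP$. The letter $\Pi$ always denotes an orthogonal projector of rank at most $r$, and $\Pi^\perp=\Id-\Pi$.

\paragraph{Concentration on the sphere} We use four standard facts.

\textbf{(F1)} For uniform $u$, $\E e^{\langle w,u\rangle}\le e^{|w|^2/2d}$. Hence $\sigma(d|\Pi u|^2>t)\le2re^{-t/2r}$, and the same bound holds for $d|\Theta\ve|^2$ with $\ve$ a fixed unit vector. By H\"older's inequality over the rows, $\sigma(\langle H,\Theta\rangle\ge\|H\|_F^2)\le\exp(-d\|H\|_F^2/2r)$ for every matrix $H$.

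\textbf{(F2)} If $Y$ is a spherical harmonic of degree $j\ge1$ and $\nu\le e^m$ is a probability density, then
\[
\int|Y|\,\nu\,d\sigma\le\big(e^2(1+m/j)\big)^{j/2}\|Y\|_2 .
\]
Indeed, Gaussian hypercontractivity gives $\|Y\|_p\le(p-1)^{j/2}\|Y\|_2$ for $p\ge2$. This passes to the sphere by homogeneity, because the $L^p$ norm of $|x|^j$ is at least its $L^2$ norm. Now use H\"older's inequality with $p=2+m/j$. By duality, the degree $j$ component of $\nu$ satisfies $\|\nu_j\|_2\le(e^2(1+m/j))^{j/2}$. The same holds for Hermite components in Gaussian space.

\textbf{(F3)} If $\nu\le e^m$ with $m\ge1$, there is a coupling of $u\sim\nu$ and $u'\sim\sigma$ with $|u-u'|\le C\sqrt{m/d}$ except with probability $2e^{-m}$. Indeed, a set with $\sigma(S)\le e^{-2m}$ has $\nu(S)\le e^{-m}$. By L\'evy's inequality, the $C\sqrt{m/d}$-neighborhood $S^+$ of any other set has $\sigma(S^+)\ge1-e^{-m}$. So $\nu(S)\le\sigma(S^+)+2e^{-m}$ for all $S$, which is Strassen's criterion for such a coupling \cite{strassen}. The coupling can be chosen measurably in $\nu$, by applying \cite[Cor.~5.22]{villani} to a continuous cutoff of the distance.

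\textbf{(F4)} For a symmetric matrix $B$ and uniform $u$, we have $|d\,u^\top Bu-\Tr B|\le C(\sqrt t\,\|B\|_F+t\|B\|)$ except with probability $2e^{-t}$ \cite{adamczak}.

\paragraph{A regularized model} Write a sample as $z=(\omega,u)$, with $\omega=(y,R)$, $R=|x|$ and $u=x/R$. The law of $\omega$ does not depend on $\Theta$. Given $\omega$, the direction $u$ has density $K_\omega(\Theta u)$, where
\[
K_\omega(a)=L(Ra,y)/\bar L(\omega),\qquad \bar L(\omega)=\int L(R\Theta u,y)\,\sigma(du).
\]
Call $\omega$ \emph{typical} if $|y|\le(\log d)^{2C_0}$ and $|R-\sqrt d|\le\log d$. This fails with probability at most $e^{-c\log^2d}$. For atypical $\omega$ we redefine $K_\omega\equiv1$. By \eqref{eq:Phifacts}, the hypothesis of the theorem implies $n_bT\le d^k$. The change therefore costs at most $d^ke^{-c\log^2d}$ in total variation. From now on $P_\Theta$ is the modified law, and $P_0$ is the law under which $u$ is uniform and independent of $\omega$. We ignore null sets of labels.

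\begin{lemma}\label{lem:reg}
For typical $\omega$ the following hold.
\begin{enumerate}
\item $\bar L\ge1/2$, $L\le e^\Lambda$ and $K_\omega\le e^\Lambda$. In particular $P_\Theta\le e^\Lambda P_0$.
\item Let $\hat\xi=\sqrt d\,\Theta u$. Under $P_\Theta$ given $\omega$, we have $|\E\hat\xi|\le\Lambda/\sqrt d$ if $k\ge2$, and $\|\E\hat\xi\hat\xi^\top-\Id\|\le\Lambda/\sqrt d$ if $k\ge3$.
\item For $1/d\le h\le1/\Lambda$, the function $K^h_\omega(a)=\sup_{|a'-a|\le h/\sqrt d}K_\omega(a')$ satisfies $\int K_\omega^h(\Theta u)\,d\sigma\le1+\Lambda h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a power $\rho\ge\log d$ of $\log d$ such that $L\le e^\rho$ for typical $y$. Under $\sigma$, the vector $\xi=R\Theta u$ has density proportional to $(1-|\xi|^2/R^2)^{(d-r-2)/2}$. On $|\xi|\le\rho$ this is the Gaussian density times $1+O(\rho^3/\sqrt d)$. Under both laws, the region $|\xi|>\rho$ contributes at most $Ce^{\rho-c\rho^2}\le d^{-2}$ to the integral of $(1+|\xi|^2)\sup L$. So for each monomial $g$ of degree at most two,
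\[
\int g(\xi)L(\xi,y)\,d\sigma=\E[g(\xi)\mid y]+O(\rho^5/\sqrt d).
\]
Since $\hat\xi=(1+O(\rho/\sqrt d))\xi$, this gives the first two claims. For the third, $\log L$ is $\rho^C$-Lipschitz on $|\xi|\le\rho+2$. Thus $K^h_\omega\le e^{2h\rho^C}K_\omega$ on $|\xi|\le\rho$, and the remaining region contributes at most $2d^{-2}$.
\end{proof}

\paragraph{Blind random variables} Let $V$ be a finitely valued function of the samples. Given $a\ge0$ and a reference probability vector $\varrho$, define its \emph{excess} by
\[
\ex(\Theta)=\sum_v\big(P_\Theta(V=v)-e^a\varrho(v)\big)_+\in[0,1].
\]
We call $V$ \emph{$(a,\delta,p)$-blind} if $\int(\ex-\delta)_+\,d\sigma\le p$ for some $\varrho$.

\begin{lemma}\label{lem:blind}
Let $V$ be $(a,\delta,p)$-blind, and let $V'$ be computed from fresh samples.
\begin{enumerate}
\item Suppose that the rule producing $V'$ depends on $V$, and is $(a',\delta',p')$-blind for each value of $V$. Then $(V,V')$ is $(a+a',\delta+\delta',p+e^ap')$-blind.
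\item If the rule does not depend on $V$, then $(V,V')$ is $(a+a',\delta+\delta',p+p')$-blind.
\item If $\Theta$ has density at most $e^m$, then for any sets $S_v$,
$\Prob(\Theta\in S_V)\le\delta+e^m\big(p+e^a\max_v\sigma(S_v)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With the reference $\varrho(v)\varrho'_v(v')$, the excess of the pair is at most
\[
\ex(\Theta)+\sum_v\min\{P_\Theta(V=v),e^a\varrho(v)\}\,\ex'_v(\Theta).
\]
For the first claim use $\ex'_v\le\delta'+(\ex'_v-\delta')_+$. For the second, the sum is at most $\ex'(\Theta)$. For the third, integrate the bound $P_\Theta(\Theta\in S_V)\le\ex(\Theta)+e^a\varrho\{v:\Theta\in S_v\}$.
\end{proof}

If $k=1$, then $\Phi\equiv1$ and the hypothesis gives $n_bT\le d/\Lambda^C$. The final state is $(\Lambda n_bT,0,0)$-blind by Lemma~\ref{lem:reg}, and the theorem follows from Lemma~\ref{lem:blind}(3) and (F1). From now on $k\ge2$.

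\paragraph{Parameters} Until Section~\ref{sec:batches}, fix an information level $I$ with $\Lambda^{400}\le I\le d/\Lambda^{400}$. A law $\pi$ on targets is \emph{diffuse} if its density is at most $e^{40I}$. For $b\in\{3,48\}$, put
\begin{equation}\label{eq:params}
\beta^2=\frac Id\,\Phi\Big(\frac Id\Big),\qquad \eta=\frac I{d\Lambda^b},\qquad A_b=\frac I{\Lambda^{7b+25}},\qquad \kappa=\frac{\Lambda^{6k}\beta^2}\eta=\Lambda^{6k+b}\Phi\Big(\frac Id\Big).
\end{equation}
Finally, let $\cT_\Pi=\{u:\sqrt d\,|\Pi u|\le\Lambda^2\}$.

\subsection{Harmonic estimates}

For a spherical harmonic $Y$ of degree $j\ge1$, let $Y^*(\Theta)=\max_{|a|=1}|Y(\Theta^\top a)|$.

\begin{lemma}\label{lem:harm}
For diffuse $\pi$ and typical $\omega$,
\begin{align}
\E_\pi Y^*(\Theta)&\le\big(C(1+I/j)\big)^{j/2}\|Y\|_2,\label{eq:Ystar}\\
\Big|\int K_\omega(\Theta u)Y(u)\,d\sigma\Big|&\le\big(C(\Lambda+j)/d\big)^{j/2}\,Y^*(\Theta).\label{eq:KY}
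\end{align}
The factor multiplying $Y^*$ in \eqref{eq:KY} can be replaced by $\Lambda/d$ if $j=1$, and by $C\Lambda d^{-3/2}$ if $j=2$ and $k\ge3$.
\end{lemma}

\begin{proof}
The polynomial $p(a)=Y(\Theta^\top a)$ is homogeneous of degree $j$ on $\R^r$. Kellogg's inequality \cite{kellogg} states that such a polynomial satisfies $\max|\nabla p|\le j\max|p|$ on the unit ball. So $Y^*$ is at most twice the maximum of $|p|$ over a fixed $1/(2j)$-net of the unit sphere, of size at most $(5j)^r\le C^j$. For each net point, $\Theta^\top a$ has density at most $e^{40I}$. Now \eqref{eq:Ystar} follows from (F2).

Average $Y$ over the orthogonal maps that fix the rows of $\Theta$. The result is a harmonic polynomial $\sum_i|x_\perp|^{2i}p_i(\Theta x)$ with $p_0=p$, where $x_\perp$ is the component of $x$ orthogonal to those rows. Harmonicity gives $\Delta p_i=-2(i+1)(d-r+2i)p_{i+1}$. Hence
\begin{equation}\label{eq:avg}
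\E_\sigma[Y(u)\mid\Theta u=a]=\sum_{i\le j/2}\frac{(-1)^i(1-|a|^2)^i\,\Delta^ip(a)}{2^i\,i!\prod_{0\le t<i}(d-r+2t)} .
\end{equation}
Kellogg's inequality gives $|\Delta^ip(a)|\le(rj^2)^i|a|^{j-2i}Y^*$. With $a=\hat\xi/\sqrt d$, the sum is therefore at most $d^{-j/2}(|\hat\xi|^2+j)^{j/2}e^{rj}Y^*$ in absolute value. Under $P_\Theta$ given $\omega$ we have $\Prob(|\hat\xi|^2>t)\le2re^{\Lambda-t/2r}$. So $\E(|\hat\xi|^2+j)^{j/2}\le(C(\Lambda+j))^{j/2}$, which proves \eqref{eq:KY}.

For $j=1$, the sum \eqref{eq:avg} is $p(a)$. For $j=2$ and $p(a)=a^\top Ba$, it is $a^\top Ba-(1-|a|^2)\Tr B/(d-r)$, which has mean zero when $\E aa^\top=\Id/d$. The two refinements follow from Lemma~\ref{lem:reg}(2).
\end{proof}

\begin{lemma}\label{lem:light}
For diffuse $\pi$, the function $K_\pi(z)=\E_\pi K_\omega(\Theta u)$ satisfies $\|K_\pi-1\|_{L^2(P_0)}\le\Lambda^{2k}\beta$.
\end{lemma}

\begin{proof}
Let $L_\pi(x,y)=\E_\pi L(\Theta x,y)$, so that $L_\sigma=\bar L$. For typical $\omega$ we have $K_\pi-1=(L_\pi-L_\sigma)/\bar L$, and $P_0$ has density $\bar L\ge1/2$ with respect to the product of the laws of $x$ and $y$. It suffices to show that $\|L_\pi-L_\sigma\|_2\le C\Lambda^k\beta$ in Gaussian space for each typical $y$.

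The degree $i$ Hermite component of $L(\Theta x,y)$ is $\langle(\Theta^\top)^{\otimes i}\zeta_i,\He_i(x)\rangle/i!$. By (F2), $\|\zeta_i\|_F^2/i!\le(C\Lambda)^i$. The sum of these quantities over $i$ is $\|L\|_2^2\le e^\Lambda$.

\emph{Degrees $i\ge2k$.} For independent $\Theta,\Theta'\sim\pi$, these degrees contribute at most $\E\sum_{i\ge2k}\|\Theta\Theta'^\top\|^i\|\zeta_i\|_F^2/i!$ to $\|L_\pi\|_2^2$. By (F1), $\|\Theta\Theta'^\top\|^2\le CI/d$ except with probability $e^{-I}$. The contribution is thus at most $C\Lambda^{2k}(I/d)^k+e^{\Lambda-I}\le C\Lambda^{2k}\beta^2$. The same holds for $L_\sigma$.

\emph{Degrees $i<2k$.} A symmetric tensor of order $i$ and unit norm on $\R^d$ is an orthogonal sum $\sum_{j+2q=i}\mathrm{Sym}(Y_j\otimes\Id^{\otimes q})$ with $Y_j$ traceless. Moreover
\[
\|\mathrm{Sym}(Y_j\otimes\Id^{\otimes q})\|_F^2=\frac{j!}{i!}\prod_{t=1}^q2t(d+2j+2t-2)\,\|Y_j\|_F^2 ,
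\]
so $\|Y_j\|_F\le Cd^{-q/2}$. As a spherical harmonic, $Y_j$ has $L^2(\sigma)$ norm at most $Cd^{-j/2}\|Y_j\|_F$. Now
\[
\big\langle(\Theta^\top)^{\otimes i}\zeta_i,\ Y_j\otimes\Id^{\otimes q}\big\rangle=\big\langle\Tr^q\zeta_i,\ \Theta^{\otimes j}Y_j\big\rangle .
\]
For $j=0$ this does not depend on $\Theta$, and it cancels in $L_\pi-L_\sigma$. For $j\ge1$ it vanishes unless $(j,q)\in\cS$. In that case we use $\|\Theta^{\otimes j}Y_j\|_F\le CY_j^*(\Theta)$ and \eqref{eq:Ystar}. The mean absolute value under $\pi$ or $\sigma$ is then at most $C\Lambda^kd^{-q/2}(I/d)^{j/2}\le C\Lambda^k\beta$.
\end{proof}

\begin{lemma}\label{lem:mid}
Let $\omega$ be typical and $\Lambda\le m\le2(d/I)\Lambda^{-2b-7}$. Let $\nu\le e^m$ be a probability density supported in $\cT_\Pi$. There are a function $X\ge0$ and a law $D$ on unit vectors such that, for all $\Theta$,
\[
\int K_\omega(\Theta u)\nu(u)\,d\sigma-1\le X(\Theta)+Cm\Lambda^{b+4}\int|\Theta\Pi^\perp\ve|^2D(d\ve),
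\]
and $\E_\pi X\le C\eta m/\Lambda^2+C\Lambda^{11}\beta^2/\eta$ for every diffuse $\pi$.
\end{lemma}

\begin{proof}
The left side is $\sum_{j\ge1}Z_j$, where $Z_j(\Theta)=\int K_\omega(\Theta u)\nu_j(u)\,d\sigma$.

\emph{Degrees $j\ne2$.} Let $J=\lceil Im\rceil$. By Lemma~\ref{lem:harm} and (F2), $\E_\pi|Z_1|\le C\Lambda\sqrt{Im}/d$, and for $3\le j\le J$,
\[
\E_\pi|Z_j|\le\big[C(\Lambda+j)(1+I/j)(1+m/j)/d\big]^{j/2}\le(C\Lambda Im/d)^{j/2}.
\]
Let $N_j\ge(d/2j)^j$ be the dimension of the space of harmonics of degree $j$. It is nondecreasing in $j$. Schur orthogonality gives $\E_\sigma Z_j^2=\|K_j\|_2^2\|\nu_j\|_2^2/N_j$, where $K_j$ is the degree $j$ component of $K_\omega(\Theta\,\cdot)$. By Cauchy--Schwarz,
\[
\sum_{j>J}\E_\pi|Z_j|\le e^{20I+\Lambda/2+m/2}N_J^{-1/2}\le(CIm/d)^{J/2}.
\]
In total, $\sum_{j\ne2}\E_\pi|Z_j|\le C\Lambda\sqrt{Im}/d+C(\Lambda Im/d)^{3/2}\le C\eta m/\Lambda^2$.

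\emph{Degree two.} Let $\Gamma=d\int uu^\top\nu\,d\sigma-\Id$. Then $\nu_2(u)=\frac{d+2}2u^\top\Gamma u$, $\Tr\Gamma=0$ and $\|\Gamma\|_F\le2\|\nu_2\|_2\le Cm$. Lemma~\ref{lem:harm} gives $|Z_2|\le\chi\|\Theta\Gamma\Theta^\top\|$, with $\chi=C\Lambda$ if $k=2$ and $\chi=C\Lambda/\sqrt d$ if $k\ge3$.

Put $\lambda=1+m\Lambda^{-b-3}$. Let $\Gamma^+=\sum_i\gamma_i\ve_i\ve_i^\top$ be the part of $\Gamma$ with eigenvalues above $\lambda$, and let $\Gamma^-=\Gamma-\Gamma^+$. Since $\Gamma\succeq-\Id$, we have $\|\Gamma^-\|\le\lambda$. Also $|\Tr\Gamma^-|=\sum_i\gamma_i\le\|\Gamma\|_F^2/\lambda\le Cm\Lambda^{b+3}$. Since $\Gamma^+\preceq\Gamma+\Id$, the support condition gives $\|\Pi\Gamma^+\Pi\|\le\Lambda^4$. Therefore
\[
\|\Theta\Gamma\Theta^\top\|\le\|\Theta\Gamma^-\Theta^\top\|+2\Lambda^4\|\Theta\Pi\|^2+2\sum_i\gamma_i|\Theta\Pi^\perp\ve_i|^2 .
\]
Let $D$ give $\ve_i$ a weight proportional to $\gamma_i$, with $D$ arbitrary if $\Gamma^+=0$. This accounts for the last term. By (F4) on a net of directions in $\R^r$, and by (F1), the first two terms have $\pi$-mean at most
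\[
C\big(m\Lambda^{b+3}+m\sqrt I+\lambda I+\Lambda^4I\big)/d\le C(m\Lambda^{-b-3}+\Lambda^4)I/d .
\]
After multiplication by $\chi$ this is at most $C\eta m/\Lambda^2+C\chi\Lambda^4I/d$. If $k\ge3$, the last term is at most $\eta/\Lambda\le\eta m/\Lambda^2$. If $k=2$, it is $C\Lambda^5\beta\le\eta/\Lambda+C\Lambda^{11}\beta^2/\eta$. Take $X$ to be $\sum_{j\ne2}|Z_j|$ plus $\chi$ times the first two terms.
\end{proof}

\subsection{An inequality for one sample}

\begin{lemma}\label{lem:one}
Let $f(z)\ge0$ vanish unless $u\in\cT_\Pi$, and suppose that $P_0f\le1$. There are a set $S$ with $\sigma(S)\le e^{-36I}$ and a law $D$ on unit vectors such that $P_\Theta f^{1-\eta}\le1+\kappa$ whenever $\Theta\notin S$ and
\begin{equation}\label{eq:unaligned}
D\{\ve:d|\Theta\Pi^\perp\ve|^2>A_b\}\le e^{-3\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F=f^{1-\eta}-1$ and $\psi(t)=\eta+(1-\eta)t-t^{1-\eta}$. Then $P_0F\le-P_0\psi(f)$, so it suffices to show that
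\begin{equation}\label{eq:goal}
(P_\Theta-P_0)F\le P_0\psi(f)+\kappa .
\end{equation}
From $\psi(1)=0$ and $\psi'(t)=(1-\eta)(1-t^{-\eta})$ we get
\begin{equation}\label{eq:psi}
\psi(t)\ge c\eta(t-1)^2\quad(0\le t\le e),\qquad \psi(t)\ge ct\min(1,\eta\log t)\quad(t\ge e).
\end{equation}
Let $m_0$ be the largest power of two not exceeding $(d/I)\Lambda^{-2b-8}$, so that $\eta m_0\asymp\Lambda^{-3b-8}$. Let $m_1=2\Lambda/\eta$. We split $F$ according to the value of $f$, and compare each piece with the integral of $\psi(f)$ over the same region. Atypical $\omega$ contribute nothing to $P_\Theta-P_0$.

\emph{Light region: $f\le e$.} Call this piece $F_0$. For diffuse $\pi$, Lemma~\ref{lem:light} gives
\[
\E_\pi(P_\Theta-P_0)F_0\le\Lambda^{2k}\beta\|F_0\|_{L^2(P_0)}\le P_0[\psi(f);f\le e]+C\Lambda^{4k}\beta^2/\eta ,
\]
where we used $|F|\le|f-1|$ and \eqref{eq:psi}.

\emph{Middle regions: $e^m<f\le e^{2m}$, for $m=1,2,4,\dots,m_0/2$.} Call these pieces $F_m\ge0$, and let $p_m(\omega)=\int F_m\,d\sigma$. The $\omega$ with $p_m(\omega)\le e^{-2\Lambda}$ contribute at most $e^{-\Lambda}$. For the others, $F_m/p_m(\omega)$ is a density bounded by $e^{4m\Lambda}$. Apply Lemma~\ref{lem:mid} with $4m\Lambda$ in place of $m$, obtaining $X_{m,\omega}$ and $D_{m,\omega}$. Integrating over these $\omega$, put $X_m=\E_\omega[p_mX_{m,\omega}]$, and let $D_m$ be the $p_m$-weighted average of the $D_{m,\omega}$. If
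\begin{equation}\label{eq:Dm}
D_m\{d|\Theta\Pi^\perp\ve|^2>A_b\}\le e^{-2\Lambda},
\end{equation}
then $\int|\Theta\Pi^\perp\ve|^2dD_m\le2A_b/d$, and hence
\[
(P_\Theta-P_0)F_m\le X_m(\Theta)+(\eta m/\Lambda)P_0F_m+e^{-\Lambda}.
\]
Moreover $\E_\pi X_m\le(C\eta m/\Lambda+C\Lambda^{11}\beta^2/\eta)P_0F_m$. By \eqref{eq:psi}, the integral of $\psi(f)$ over this region is at least $c\eta mP_0F_m$. This absorbs both terms in $\eta m/\Lambda$.

\emph{The exceptional set.} We have bounded the mean of $Z(\Theta)=(P_\Theta-P_0)F_0+\sum_mX_m(\Theta)$ under every diffuse $\pi$. The set where $Z$ exceeds this bound has measure at most $e^{-40I}$, since otherwise the uniform law on it would be diffuse. Let $S$ be its union with $\{\|\Theta\Pi\|^2>CI/d\}$. By (F1), $\sigma(S)\le e^{-36I}$.

\emph{Heavy region: $e^{m_0}<f\le e^{m_1}$.} Call this piece $F_*$, and let $p_*(\omega)=\int F_*\,d\sigma$. As before, discard the $\omega$ with $p_*\le e^{-2\Lambda}$, at a cost $e^{-\Lambda}$. Draw one of the remaining typical $\omega$ with weight $p_*$. Then use (F3) to couple $u$, of density $F_*/p_*\le e^{2m_1}$, with a uniform $u'$. Let $D_*$ be the law of the direction of $u-u'$, taken to be any fixed unit vector when $u=u'$.

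Suppose that $\Theta\notin S$ and that $D_*$ satisfies \eqref{eq:Dm}. We always have $u\in\cT_\Pi$. Except with probability $3e^{-2\Lambda}$, the coupling succeeds, $u'\in\cT_\Pi$, and
\[
\sqrt d\,|\Theta(u-u')|\le\sqrt{A_b}\,|u-u'|+2\Lambda^2\|\Theta\Pi\|\le C\sqrt{m_1A_b/d}+C\Lambda^2\sqrt{I/d}\le h:=\Lambda^{-3b-10}.
\]
On that event $K_\omega(\Theta u)\le K^h_\omega(\Theta u')$. So Lemma~\ref{lem:reg} gives $\E K_\omega(\Theta u)\le1+\Lambda h+3e^{-\Lambda}$, and
\[
(P_\Theta-P_0)F_*\le2\Lambda^{-3b-9}P_0F_*+e^{-\Lambda}.
\]
The integral of $\psi(f)$ over this region is at least $c\eta m_0P_0F_*$, which absorbs the first term.

\emph{Top region: $f>e^{m_1}$.} Here $0\le F\le e^{-2\Lambda}f$ and $\psi(f)\ge cf$. Since $P_\Theta\le e^\Lambda P_0$, this piece is absorbed entirely.

Let $D$ be the uniform mixture of $D_*$ and the $D_m$. There are at most $\Lambda$ of them, so \eqref{eq:unaligned} implies \eqref{eq:Dm} for each. Since $\sum_mP_0F_m\le1$, the unabsorbed terms add up to at most $C(\Lambda^{4k}+\Lambda^{11})\beta^2/\eta+\Lambda e^{-\Lambda}\le\kappa$. This proves \eqref{eq:goal}.
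\end{proof}

\subsection{From one sample to a stream}

A \emph{program} of length $n$ has a fixed initial state $M_0$ and states $M_t$ that are functions of $(M_{t-1},z_t)$, for $t\le n$. There are at most $e^{\Lambda d}$ states at each time. In this section $t$ counts samples.

\begin{proposition}\label{prop:stream}
The final state of every program of length at most
\[
n_0(I)=\frac I{\Lambda^{6k+410}\,\Phi(I/d)}
\]
is $(I/\Lambda,\,e^{-\Lambda^2},\,e^{-I})$-blind.
\end{proposition}

By \eqref{eq:Phifacts}, $1\le n_0(I)\le d^k$. For $n\le n_0(I)$ and both values of $b$,
\begin{equation}\label{eq:nkappa}
n\kappa\le I\Lambda^{-362}=A_{48}/\Lambda .
\end{equation}
The next lemma separates the directions that the learner already knows from new ones.

\begin{lemma}\label{lem:cells}
Let $\pi$ be a law on targets with a density, and let $Q\ge4I$. There are at most $e^{2Q}/2$ disjoint \emph{cells}, each with a projector $\Pi$, such that for every unit $\ve$ and $t>0$,
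\begin{equation}\label{eq:cell}
\pi\big(d|\Theta\Pi^\perp\ve|^2>t\mid\text{cell}\big)\le4re^{-t/4r^2}.
\end{equation}
The cells cover all but $\pi(d\pi/d\sigma>e^Q)+e^{-I}$ of the mass.
\end{lemma}

\begin{proof}
Discard the set $\{d\pi/d\sigma>e^Q\}$. Let $\pi'$ be the restriction of $\pi$ to the points not yet discarded or assigned. While $\pi'$ has mass at least $e^{-I}$, consider
\[
\Psi(H)=\pi'\big(\langle H,\Theta\rangle\ge\|H\|_F^2\big)\exp(d\|H\|_F^2/4r).
\]
We have $\Psi(0)\ge e^{-I}$, and $\Psi(H)\le\exp(Q-d\|H\|_F^2/4r)$ by (F1). Choose $H$ with $\Psi(H)\ge\frac12\sup\Psi$. The next cell consists of the remaining points of its half-space, and $\Pi$ projects on the row space of $H$. The two bounds give $\exp(d\|H\|_F^2/4r)\le2e^{Q+I}$. So the cell has mass at least $e^{-Q-2I}/4$, which bounds the number of cells.

If $\langle H',H\rangle=0$, the part of the cell where $\langle H',\Theta\rangle\ge\|H'\|_F^2$ lies in the half-space of $H+H'$. Since $\Psi(H+H')\le2\Psi(H)$, its conditional probability is at most $2\exp(-d\|H'\|_F^2/4r)$. If $\Pi^\perp\ve\ne0$, apply this to the $2r$ matrices $H'$ whose only nonzero row is $\pm\sqrt{t/(rd)}\,\Pi^\perp\ve/|\Pi^\perp\ve|$. This gives \eqref{eq:cell}.
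\end{proof}

Given a prior on $\Theta$, call a finitely valued $U$ \emph{$(Q,\delta)$-spread} if $\Prob(\Theta\in S_U)\le\delta$ for every family of sets, indexed by the values of $U$, of $\sigma$-measure at most $e^{-Q}$.

\begin{lemma}\label{lem:boot}
Consider a program of length $n\le n_0(I)$, a prior $\pi$ with a density, and $\delta\ge e^{-\Lambda^3}$. Suppose that every triple $(M_t,M_{t'},M_n)$ is $(4I,\delta)$-spread. Let $\ex$ be the excess of $M_n$ for $a=I/\Lambda$ and $\varrho(v)\propto P_0(M_n=v)^{1-\eta}$, with $b=3$. Then $\E_\pi\ex\le e^{4\Lambda}\delta$.
\end{lemma}

\begin{proof}
\textbf{A supermartingale.} We use the following construction twice. Fix $b$, a time $t_0$, and a finitely valued function $U_*$ of $(\Theta,z_1,\dots,z_{t_0})$. Put $U_t=(U_*,M_t)$ for $t\ge t_0$. Let $O$ be a function of $U_n$ with values in a finite set $\cO$. Suppose that each $(U_t,M_n)$ is $(Q,\delta)$-spread, with $Q\in\{4I,12I\}$.

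Let $q_t(U_t,o)$ be the probability that $O=o$ when the program is continued from $U_t$ on samples from $P_0$. By H\"older's inequality, $\sum_oq_t(U_t,o)^{1-\eta}\le|\cO|^\eta$.

For $t>t_0$, apply Lemma~\ref{lem:cells} with this $Q$ to the posterior of $\Theta$ given each value of $U_{t-1}$. For each such value, each cell with projector $\Pi$, and each $o$, apply Lemma~\ref{lem:one} to
\[
f(z_t)=\mathbf 1\{u_t\in\cT_\Pi\}\ q_t(U_t,o)/q_{t-1}(U_{t-1},o).
\]
If the denominator vanishes, so does the numerator almost surely, and we take $f=0$. Let $S(U_{t-1},o)$ be the union of the exceptional sets over the cells. Its measure is at most $e^{2Q-36I}\le e^{-Q}$.

Step $t$ is \emph{regular} for $o$ if $\Theta$ lies in a cell, $\Theta\notin S(U_{t-1},o)$, and $u_t\in\cT_\Pi$ for the projector of that cell. It is \emph{aligned} for $o$ if $\Theta$ lies in a cell and \eqref{eq:unaligned} fails for the corresponding $D$. It is \emph{good} for $o$ if it is regular and not aligned. Let $\mathcal F_t$ be generated by $\Theta,z_1,\dots,z_t$. All these conditions except $u_t\in\cT_\Pi$ are $\mathcal F_{t-1}$-measurable. So Lemma~\ref{lem:one} gives
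\[
\E\big[q_t(U_t,o)^{1-\eta};\ t\text{ good for }o\mid\mathcal F_{t-1}\big]\le e^\kappa q_{t-1}(U_{t-1},o)^{1-\eta}.
\]
Since $q_n(U_n,o)=\mathbf 1\{O=o\}$, iteration gives, for $t\ge t_0$,
\begin{equation}\label{eq:super}
\Prob\big(O=o,\text{ all steps after $t$ are good for }o\mid\mathcal F_t\big)\le e^{n\kappa}q_t(U_t,o)^{1-\eta}.
\end{equation}
The set where a posterior density exceeds $e^Q$ has measure at most $e^{-Q}$. So by the spread hypothesis, $\Theta$ lies in no cell at step $t$ with probability at most $\delta+e^{-I}$. By the same hypothesis, $\Prob(\Theta\in S(U_{t-1},O))\le\delta$. By (F1) and $P_\Theta\le e^\Lambda P_0$, the event $u_t\notin\cT_\Pi$ has probability at most $2re^{\Lambda-\Lambda^4/2r}$. Thus
\begin{equation}\label{eq:irreg}
\Prob(\text{some step is not regular for }O)\le3n\delta .
\end{equation}

\textbf{First application: no new direction is found.} Fix $t_0<n$. Apply Lemma~\ref{lem:cells} with $Q=4I$ to the posteriors given $M_{t_0}$. Let $\iota$ be the index of the cell containing $\Theta$, with $\iota=0$ if there is none, and let $\Pi_\iota$ be its projector. We claim that every unit vector $\ve=\ve(M_{t_0},\iota,M_n)$ satisfies
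\begin{equation}\label{eq:claim}
\Prob\big(\iota\ne0,\ d|\Theta\Pi_\iota^\perp\ve|^2>A_3\big)\le5dn\delta .
\end{equation}

Split the coordinates into $B=\lceil\Lambda^{315}\rceil=\lceil A_3/A_{48}\rceil$ blocks of size at most $\lceil d/B\rceil$. Restrict $\ve$ to each block, normalize it (arbitrarily if it is zero), and round it to a $1/d$-net of the unit sphere of that block. This gives $B$ outputs, each with at most $(3d)^{\lceil d/B\rceil}\le e^{\Lambda d/B}$ values. On the event in \eqref{eq:claim}, Cauchy--Schwarz shows that one of these outputs $O$ satisfies
\begin{equation}\label{eq:event}
\iota\ne0,\qquad d|\Theta\Pi_\iota^\perp O|^2\ge A_3/4B\ge A_{48}/8 .
\end{equation}
Since $B\le d$, it suffices to bound the probability of \eqref{eq:event} by $5n\delta$ for each block.

Use the construction with $b=48$, $U_*=(M_{t_0},\iota)$ and $Q=12I$. The spread hypothesis holds by taking a union over the at most $e^{8I}$ values of $\iota$. Here $|\cO|^\eta\le e^{A_{48}/\Lambda}$ and $A_{48}\ge\Lambda^{39}$. Apply \eqref{eq:super} at time $t_0$, and then \eqref{eq:cell} conditionally on $U_*$ for each fixed $o$. With \eqref{eq:nkappa}, this gives
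\[
\Prob\big(\eqref{eq:event}\text{ holds and all steps are good for }O\big)\le e^{n\kappa}|\cO|^\eta\,Ce^{-cA_{48}}\le\delta .
\]
If all steps are regular but not all are good, consider the \emph{last} aligned step $t$. By \eqref{eq:super}, this case has probability at most
\[
e^{n\kappa}\sum_{t,o}\E\big[q_t(U_t,o)^{1-\eta};\ t\text{ aligned for }o\big]\le e^{n\kappa+\Lambda}\sum_{t,o}\E\big[q_{t-1}(U_{t-1},o)^{1-\eta};\ t\text{ aligned for }o\big].
\]
The inequality uses $P_\Theta\le e^\Lambda P_0$ and Jensen's inequality in $z_t$. For fixed $o$, $U_{t-1}$ and cell, the law $D$ is fixed. By \eqref{eq:cell}, Fubini's theorem and Markov's inequality, step $t$ is aligned for $o$ with conditional probability at most $Ce^{3\Lambda-cA_{48}}$ given $U_{t-1}$. The display is therefore at most $Cne^{n\kappa+4\Lambda-cA_{48}}|\cO|^\eta\le\delta$. Together with \eqref{eq:irreg}, this proves \eqref{eq:claim}.

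\textbf{Second application: the whole state.} Use the construction with $b=3$, $t_0=0$, constant $U_*$, $Q=4I$ and $O=M_n$. The cells at step $t$ are those used in \eqref{eq:claim} at time $t-1$. For each value of $(M_{t-1},\iota,M_n)$, draw a vector $\ve$ from the corresponding law $D$, independently of everything else. Apply \eqref{eq:claim} conditionally on these draws. Markov's inequality then gives
\[
\Prob(\text{step $t$ is aligned for }M_n)\le5dne^{3\Lambda}\delta .
\]
With \eqref{eq:irreg}, all steps are good except with probability $3n\delta+5dn^2e^{3\Lambda}\delta\le e^{4\Lambda}\delta$. By \eqref{eq:super} at time $0$,
\[
P_\Theta(M_n=v,\text{ all steps good})\le e^{n\kappa+\eta\Lambda d}\varrho(v)\le e^{I/\Lambda}\varrho(v).
\]
So $\ex(\Theta)$ is at most the $P_\Theta$-probability that some step is not good, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stream}]
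Put $a=I/\Lambda$, $\delta_i=e^{5i\Lambda-\Lambda^3}$ and $Q_i=2I-4ia$. We show by induction on $i\le\lceil\log_2n_0(I)\rceil$ that the final state of every program of length at most $\min(2^i,n_0(I))$ is $(a,\delta_i,e^{-Q_i})$-blind. This suffices, because $i\le\Lambda/5$ implies $\delta_i\le e^{-\Lambda^2}$ and $Q_i\ge I$. The case $i=0$ follows from $P_\Theta\le e^\Lambda P_0$.

Take a program of length $n\le\min(2^{i+1},n_0(I))$. Let $\ex$ be as in Lemma~\ref{lem:boot}, and note that it does not depend on a prior. Since $\ex\le1$, it suffices to show that $\sigma(\ex>\delta_{i+1})\le e^{-Q_{i+1}}$. Suppose otherwise, and let $\pi$ be uniform on this set.

Cut the program at $t$, $t'$ and its midpoint. This gives at most four programs of length at most $2^i$. By the induction hypothesis and Lemma~\ref{lem:blind}(1), the tuple of their final states is $(4a,4\delta_i,4e^{3a-Q_i})$-blind. By Lemma~\ref{lem:blind}(3), under $\pi$ it is $(4I,5\delta_i)$-spread, because
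\[
4\delta_i+e^{Q_{i+1}}\big(4e^{3a-Q_i}+e^{4a-4I}\big)\le4\delta_i+4e^{-a}+e^{-I}\le5\delta_i .
\]
Lemma~\ref{lem:boot} now gives $\E_\pi\ex\le5e^{4\Lambda}\delta_i<\delta_{i+1}$. This contradicts the choice of $\pi$.
\end{proof}

\subsection{From streams to batches}\label{sec:batches}

Now $t$ counts steps again. Let $v_t$ solve \eqref{eq:rec} with $n=\Lambda^{C'}n_b$, where $C'$ is a large constant, and take $C\ge C'+801$ in the theorem. Since $\Phi$ is nondecreasing, multiplying $n$ by $\lambda\ge1$ multiplies $v_t-v_0$ by at least $\lambda$. So $T<\tau(\Lambda^Cn_b)$ implies $v_T\le1/d+\Lambda^{-801}\le\Lambda^{-800}$. The levels
\[
I_t=\Lambda^{400}d\,v_t,\qquad 0\le t\le T,
\]
therefore lie in the range covered by Proposition~\ref{prop:stream}. Their increments are nondecreasing. By \eqref{eq:Phifacts}, for large $C'$,
\begin{equation}\label{eq:incr}
I_{t+1}-I_t=\Lambda^{400+C'}n_b\Phi(v_t)\ge\frac{2n_bI_t}{n_0(I_t)} .
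\end{equation}

We divide the run into stages and keep a record that determines the state at the end of each stage. Consider a stage starting at time $t$, and put $I=I_t$ and $n_0=\lfloor n_0(I)\rfloor$.

\emph{Small batches: $n_b\le n_0$.} The stage consists of the next $\lfloor n_0/n_b\rfloor$ steps, or fewer if time $T$ is reached. It is a program, whose state is the optimizer state together with the partial aggregate. Record its final state. Given the earlier record, this is $(I/\Lambda,e^{-\Lambda^2},e^{-I})$-blind. By \eqref{eq:incr}, a complete stage raises the level by at least $I/2$.

\emph{Large batches: $n_b>n_0$.} The stage is one step. Cut the batch into $m=\lceil n_b/n_0\rceil\le4n_b/n_0(I)$ consecutive pieces of size at most $n_0$, and record the aggregate of each piece. By associativity these determine the next state. Given the state at the start of the step, each aggregate is computed by a program that does not depend on the other pieces. By Lemma~\ref{lem:blind}(2), together they are $(mI/\Lambda,me^{-\Lambda^2},me^{-I})$-blind. By \eqref{eq:incr}, the level rises by at least $mI/2$.

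In each complete stage, the first blindness parameter is at most half the increase of the level. Compose the stages with Lemma~\ref{lem:blind}(1). At the start of a stage at time $t$, the record has first parameter at most $I_t/2$. So each program in that stage adds at most $e^{I_t/2}e^{-I_t}\le e^{-\Lambda^2}$ to the third parameter. There are at most $n_bT\le d^k$ programs in total. The final record is thus $(I_T,d^ke^{-\Lambda^2},d^ke^{-\Lambda^2})$-blind, and it determines $\hat w$. By Lemma~\ref{lem:blind}(3) and (F1),
\[
\Prob(|\Theta\hat w|\ge1/\Lambda)\le2d^ke^{-\Lambda^2}+2r\exp\Big(\frac d{\Lambda^{400}}-\frac d{2r\Lambda^2}\Big).
\]
Adding the cost of regularization proves Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{The gradients} Fix $(j,q)\in\cS$ with $j+q\le k$ and $E_{j,q}=E$. For nonzero $\ve\in E$, the contraction of $\Tr^q\zeta_{j+2q}(y)$ with $\ve$ is not almost surely zero, by minimality of $E$. Let $\phi(y)$ be the sign of a nonzero entry of this contraction. Then $A=\E[\phi(y)\Tr^q\zeta_{j+2q}(y)]$ has $A[\ve]\ne0$. Repeating this with $\ve$ in the common kernel, we find bounded $\phi_1,\dots,\phi_r$ whose tensors $A_1,\dots,A_r\in E^{\otimes j}$ satisfy
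\begin{equation}\label{eq:nondeg}
\sum_a\|A_a[\ve]\|_F^2\ge c\qquad\text{for all unit }\ve\in E .
\end{equation}
Let $W\in\R^{r\times d}$ have rows $w_i$ of norm at most one. For $a,i_1,\dots,i_{j-1}\in[r]$, consider the vector
\begin{equation}\label{eq:grad}
g=\nabla_w\ \phi_a(y)\big\langle\He_{j+2q}(x),\ w\otimes w_{i_1}\otimes\dots\otimes w_{i_{j-1}}\otimes\Id^{\otimes q}\big\rangle .
\end{equation}
Up to sign, it is the gradient of a correlation loss. Its mean is $\Theta^\top A_a[\Theta w_{i_1},\dots,\Theta w_{i_{j-1}}]$. Let $G\in\R^{r^j\times d}$ have as rows the averages of these vectors over $N$ fresh samples.

By hypercontractivity, the projection of $g$ on a unit vector has $L^p$ norm at most $Cp^kd^{q/2}$. Apply the Marcinkiewicz--Zygmund inequality with $p=\log^2d$. With probability $1-e^{-c\log^2d}$, every row of $G-\E G$ is then at most
\[
\varepsilon=(\log d)^{2k+2}\sqrt{d^q/N}
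\]
in absolute value along each coordinate axis and each row of $\Theta$. On this event the rows of $G-\E G$ have norm at most $\varepsilon\sqrt d$, and $\|(G-\E G)\Theta^\top\|\le C\varepsilon$.

\paragraph{The protocol} Let $\lambda$ be a large power of $\log d$, and let $v_t$ solve \eqref{eq:rec} with $n=n_b/\lambda$. The protocol runs in phases. At the start of a phase, at time $t$, we have $v=v_t<1/2$ and
\begin{equation}\label{eq:inv}
|W\Theta^\top\ve|^2\ge v/\log^6d\qquad\text{for all unit }\ve\in E .
\end{equation}
We use the fact that a standard Gaussian matrix with $r$ rows and at most $r$ columns has least singular value at least $\log^{-2}d$, except with probability $O(\log^{-2}d)$. Initialize $W$ with independent $\mathcal N(0,1/4d)$ entries. Then its rows have norm at most one and \eqref{eq:inv} holds at $t=0$, except with probability $O(\log^{-2}d)$.

The phase ends at the first $t'$ with $v'=v_{t'}\ge2v$, so $t'\le\tau(n_b/\lambda)$. Choose a pair with $E_{j,q}=E$ that attains $\Phi(v)$. Keep $W$ fixed and accumulate $G$ over the $N=(t'-t)n_b$ samples of the phase. By \eqref{eq:rec} and \eqref{eq:Phifacts},
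\[
v'/2\le v'-v\le2^{k-1}N\Phi(v)/(\lambda d).
\]
By \eqref{eq:nondeg} and \eqref{eq:inv}, for unit $\ve\in E$,
\[
|(\E G)\Theta^\top\ve|^2=\sum_a\big\|(W\Theta^\top)^{\otimes(j-1)}A_a[\ve]\big\|_F^2\ge c\Big(\frac v{\log^6d}\Big)^{j-1}\ge\frac{\varepsilon^2N\Phi(v)}{\log^{C''}d},
\]
where $C''$ does not depend on $\lambda$. Since $dv'\ge1$, taking $\lambda$ large enough gives
\begin{equation}\label{eq:gain}
|\tilde G\Theta^\top\ve|^2\ge v'\log d,\qquad\text{where }\tilde G=G/(\varepsilon\sqrt d\log d).
\end{equation}

If some row of $\tilde G$ has norm at least one, normalize it, output it and stop. Before normalization this row is within $1/\log d$ of the row space of $\Theta$, so $|\Theta\hat w|\ge1-1/\log d$.

Otherwise the left side of \eqref{eq:gain} is at most $r^j$, which forces $v'<1/2$. Set $W\leftarrow Z\tilde G/\log d$, where $Z$ is a fresh standard Gaussian $r\times r^j$ matrix. Apply the singular value bound to $Z$ on the subspace $\tilde G\Theta^\top E$. Except with probability $O(\log^{-2}d)$, the new rows have norm at most one and \eqref{eq:inv} holds for $v'$.

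There are at most $\log_2d$ phases, so the total failure probability is $O(1/\log d)$. The number of samples is polynomial in $d$. We can therefore clip all entries at a large fixed power of $d$, which with overwhelming probability changes nothing, and round them to multiples of its inverse. The rounding errors are negligible compared with $\varepsilon$ and with the bound in \eqref{eq:inv}. The state and the aggregates then take $O(d\log d)$ bits.\qed

\section{Proof of Proposition~\ref{prop:diagram} and examples}\label{app:rec}

By \eqref{eq:main}, it suffices to study $\tau(n)$ for $n=d^{\mu+o(1)}$. Note that $\Phi(d^{-\theta})=d^{-\varphi(\theta)}$, so $\max_v dv/\Phi(v)=d^{\mu_\infty}$.

\paragraph{General targets} Each doubling of $v_t$ takes at most $1+d^{\mu_\infty}/n$ steps. Conversely, let $v_*$ attain the maximum. One of the intervals $[v_*/2,v_*]$ and $[v_*,2v_*]$ lies in $[1/d,1]$ and must be crossed. Until it is crossed, the increments are at most $2^{k-1}n\Phi(v_*)/d$. Hence
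\[
c\,d^{\mu_\infty}/n\le\tau(n)\le(1+d^{\mu_\infty}/n)\lceil\log_2d\rceil ,
\]
which proves the first claim. If $n\ge d^{\mu_\infty}$, then
\begin{equation}\label{eq:sandwich}
n\Phi(v_t)/d\le v_{t+1}\le2n\Phi(v_t)/d .
\end{equation}
Taking logarithms, $-\log_dv_t$ lies between the sequences $\theta_t$ for the exponents $\log_d(2n)$ and $\log_dn$. For $t\ge1$, $\theta_t$ is continuous and strictly decreasing in $\mu$. Since $\tau$ is nonincreasing, the second claim follows.

\paragraph{Low exponents and parities} If $k=1$, then $\tau(n)=\lceil(d-1)/n\rceil$. If $k=2$, then $\Phi(v)=v$ by \eqref{eq:Phifacts}. For the parity, $L-1=y\tanh(\xi_1\cdots\xi_k)$ is odd in each coordinate. So for $i\ge1$, in every nonzero entry of $\zeta_i$ each of the $k$ indices occurs an odd number of times. Traces preserve this property, so all pairs in $\cS$ have $j\ge k$. Since $\zeta_k\ne0$, we get $\Phi(v)=v^{k-1}$, and the target is balanced.

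Whenever $\Phi(v)=v^{k-1}$ with $k\ge2$, we have $\mu_\infty=k-1$ and $\theta_T=1-(\mu-k+1)S_T$. Thus $\mu_T=k-1+1/S_T$. For $k=2$, $S_T=T$.

\paragraph{Single-index targets with $k\ge3$} All pairs with $j+2q=k$ belong to $\cS$. The term $d^{-q}v^{j-1}$ does not decrease when $(j,q)$ is replaced by $(j-1,q)$, or when $(1,q)$ is replaced by $(2,q-1)$. So pairs with $j+2q>k$ can be ignored. Put $\alpha=\mu-k/2$ and $u_t=\frac12-\theta_t$. Then $\mu_\infty=k/2$, and the recursion becomes
\[
u_0=-\tfrac12,\qquad u_{t+1}=\alpha+\begin{cases}\max\{0,(k-1)u_t\}&k\text{ odd},\\ \max\{u_t,(k-1)u_t\}&k\text{ even}.\end{cases}
\]
Recovery occurs when $u_t\ge1/2$. For odd $k$ we get $u_T=\alpha S_T$. For even $k$, the slope is $1$ until $u_t$ becomes positive and $k-1$ afterwards. Since both maps are increasing,
\[
u_T=\max_{0\le i\le T}\Big\{(k-1)^i\big((T-i)\alpha-\tfrac12\big)+\alpha S_i\Big\}.
\]
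Solving $u_T=1/2$ gives the values in Table~\ref{tab}. In the even case $1/(2T)\le\mu_T-k/2\le1/T$. The lower bound uses $S_i\le i(k-1)^i$, and the upper bound comes from $i=0$.

\paragraph{The critical time} In the last column of the table, both batch sizes in \eqref{eq:main} can be taken of the form $d^{\mu_\infty+\alpha}$ with $\alpha\asymp\log\log d/\log d$. For the upper bound this uses the factor $\log^Cd$ of Theorem~\ref{thm:upper}. By \eqref{eq:sandwich}, $T^\star$ lies between the least $T$ with $\mu_T-\mu_\infty\le\alpha$ for two such values of $\alpha$. If $\mu_T-\mu_\infty\asymp1/T$, this gives $T^\star\asymp\log d/\log\log d$. If $\mu_T-\mu_\infty\asymp(k-1)^{-T}$ with $k\ge3$, it gives $T^\star=\log_{k-1}(\log d/\log\log d)+O(1)$.\qed

\paragraph{A target with sample exponent $7/3$} Let $h(t)=c\,e^{t^2/2}\frac{d^5}{dt^5}e^{-t^2}$. It is bounded and Lipschitz, and integration by parts shows that its first nonzero Hermite coefficient has degree five. Take $r=2$ and
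\[
h_0(\xi)=c\,e^{-|\xi|^2}\operatorname{Re}(\xi_1+\mathrm i\xi_2)^4,\qquad h_1(\xi)=h(\xi_1),\qquad h_2(\xi)=h(\xi_2),
\]
with $c$ so small that all three are bounded by $1/2$. The label encodes a uniform index $i\in\{0,1,2\}$ and a sign with conditional mean $h_i(\xi)$. Assumption~\ref{ass:noise} holds.

The function $h_0$ has angular frequency four, so it contributes $(4,0)$ and otherwise only pairs with $j\ge4$. The pairs contributed by $h_1$ and $h_2$ are dominated by $(1,2)$, $(3,1)$ and $(5,0)$, and the last two are dominated by $(4,0)$. Thus $\Phi(v)=\max(v^3,d^{-2})$ and $E_{4,0}=E_{1,2}=\R^2$. The target is balanced, with $k=4$ and $\mu_\infty=1+\max_\theta\{\min(3\theta,2)-\theta\}=7/3$.

\end{document}
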